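# Converse theorems for pseudo-monotone variational inequalities with quasilinear operators in divergence form

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider second-order operators in divergence form with Carathéodory coefficients of standard growth, and ask when their variational inequalities are solvable on all bounded closed convex sets. A scalar operator whose lower-order term does not involve the gradient has this property if and only if it is pseudo-monotone. The Euler–Lagrange operator of a nonnegative integrand has it if and only if the integrand is quasiconvex. A system with a gradient-free lower-order term and a mild lower bound is pseudo-monotone if and only if the property holds for all right-hand sides and all linear perturbations of rank at most one. For bounded multi-valued maps with closed convex values in Hilbert space, pseudo-monotonicity is also necessary for the convergence of penalization and regularization under Mosco approximation.

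**Keywords** Variational inequalities · Pseudo-monotone · Quasiconvex · Nonexistence · Mosco convergence

## 1 Introduction

Let $D\subset\mathbb R^N$ be a bounded open set, let $1<p<\infty$, and let $V=W_0^{1,p}(D;\mathbb R^m)$. Define $F:V\to V^*$ by

$$\langle F(u),z\rangle=\int_D \big[a(x,u,\nabla u)\cdot\nabla z+b(x,u,\nabla u)\cdot z\big]\,dx, \tag{1}$$

where $a$ and $b$ are Carathéodory functions with growth of order $p-1$. Given $f\in V^*$ and a closed convex set $\Omega\subset V$, we consider the variational inequality: Find $u\in\Omega$ such that

$$\langle F(u)-f,z-u\rangle\ge0,\quad\forall z\in\Omega. \tag{2}$$

We call the pair $(F,f)$ *universally solvable* if (2) has a solution for every nonempty bounded closed convex $\Omega$.

Two classical methods give universal solvability. The first uses monotonicity [10,16] and, more generally, pseudo-monotonicity [4,5]. The second applies to Euler–Lagrange operators and uses quasiconvexity [1,17].

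Pseudo-monotonicity also underlies the approximation theory. For a multi-valued map $F$ in a Hilbert space, Djafari Rouhani, Khan and Raciti [6] studied a scheme which, for an exact operator and a linear functional, reads

$$f\in F(x_n)+\epsilon_nx_n+\beta_n^{-1}\big(x_n-P_{\Omega_n}(x_n)\big). \tag{3}$$

Here $\epsilon_n,\beta_n\downarrow0$, the sets $\Omega_n$ converge to $\Omega$ in Mosco's sense, and $P_{\Omega_n}$ is the nearest point projection. They showed that weak cluster points solve the variational inequality when $F$ is bounded and pseudo-monotone. We ask whether the class of operators can be enlarged any further, by this scheme or by any other method.

For the scheme (3) the answer is negative, and the proof is short (Proposition 3.1). Our main results show that the obstruction already lies in the existence of solutions. We prove that universal solvability, for a single $f$, implies

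$$\int_0^1\!\!\int_Q a\big(x,s,\xi+t\nabla\psi(y)\big)\cdot\nabla\psi(y)\,dy\,dt\ge0 \tag{4}$$

for a.e. $x$, all $(s,\xi)$, and all Lipschitz maps $\psi$ vanishing on the boundary of $Q=(0,1)^N$. For $m=1$, condition (4) is the monotonicity of $a$ in $\xi$. For $a=W_\xi$, it is the quasiconvexity of $W$. For general systems, we show that solvability for all $f$ and all rank-one linear perturbations forces quasimonotonicity in the sense of Zhang [19].

The closest earlier result is due to Ernst and Théra [7]. They proved that a bounded *linear* operator in Hilbert space is pseudo-monotone if and only if all its variational inequalities on bounded closed convex sets are solvable. For arbitrary nonlinear operators this is false (Example 3.1). Boccardo and Dacorogna [3] and Landes [15] derived pointwise conditions on $a$ from the pseudo-monotonicity of (1). Morrey [17] derived quasiconvexity from lower semicontinuity, and Ball and Murat [2] derived it from the existence of minimizers under lower-order perturbations. These results do not exclude solutions of (2), which need not be minimizers. Indeed, convex integration produces weak solutions of some non-monotone problems [12]. To the best of our knowledge, no converse of the existence theorem was known for the nonlinear operators (1).

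The proofs have two parts. Independent dilute oscillations reduce $F$, on a suitable convex set, to an almost translation-invariant scalar problem on a half-line. Convex constraints then force every candidate solution to move along that half-line. The nested piecewise affine oscillations are borrowed from convex integration [18], and the idea of removing a fixed point along a ray goes back to Klee [14].

Section 2 recalls the definitions and known results that we use. Section 3 contains the main results and their proofs.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space. A map is *bounded* if it sends bounded sets to bounded sets. For bounded maps, the definition of Browder and Hess [5] reduces to the following one, see [11].

**Definition 2.1** A bounded map $A:X\rightrightarrows X^*$ is *pseudo-monotone* if:

$(C_1)$ Its values are nonempty, closed and convex.

$(C_2)$ Whenever $x_n\rightharpoonup x$, $w_n\in A(x_n)$ and $\limsup\langle w_n,x_n-x\rangle\le0$, for each $z\in X$ there is $w\in A(x)$ with $\liminf\langle w_n,x_n-z\rangle\ge\langle w,x-z\rangle$.

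Sets $\Omega_n$ converge to $\Omega$ in *Mosco's sense* if each point of $\Omega$ is a strong limit of points $x_n\in\Omega_n$, and $\Omega$ contains all weak subsequential limits of sequences $x_n\in\Omega_n$.

**Theorem 2.1** [4] *If $A:X\to X^*$ is bounded and pseudo-monotone, then $(A,f)$ is universally solvable for every $f\in X^*$.*

Let $\mathcal T$ be the space of Lipschitz maps $\overline Q\to\mathbb R^m$ that vanish on $\partial Q$.

**Definition 2.2** The field $a$ is *quasimonotone* if

$$\int_Q a(x,s,\xi+\nabla\psi(y))\cdot\nabla\psi(y)\,dy\ge0 \tag{5}$$

for a.e. $x$ and all $s$, $\xi$ and $\psi\in\mathcal T$. An integrand $W$ is *quasiconvex* if $\int_QW(x,s,\xi+\nabla\psi)\,dy\ge W(x,s,\xi)$ for the same arguments.

We use the usual *laminates*. For a rank-one matrix $\zeta$ and $0<\mu<1$, there are $\psi_k\in\mathcal T$ with uniformly bounded gradients that equal $(1-\mu)\zeta$ and $-\mu\zeta$ on open sets whose measures tend to $\mu$ and $1-\mu$.

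**Theorem 2.2** [1] *Let $W$ be a quasiconvex Carathéodory integrand with $0\le W\le h_1(x)+C(|s|^p+|\xi|^p)$, where $h_1\in L^1(D)$. Then $u\mapsto\int_DW(x,u,\nabla u)\,dx$ is sequentially weakly lower semicontinuous on $V$.*

**Theorem 2.3** [8,13] *Let $u_n\rightharpoonup u$ in $V$. There are a subsequence and probability measures $\nu_x$ with barycentre $\nabla u(x)$ such that:*

*(a) If $\Theta$ is Carathéodory and the negative parts of $\Theta(x,u_n,\nabla u_n)$ are equi-integrable, then*
$$\liminf\int_D\Theta(x,u_n,\nabla u_n)\,dx\ge\int_D\!\int\Theta(x,u(x),\lambda)\,d\nu_x(\lambda)\,dx.$$

*(b) For a.e. $x$ there are $\psi_k\in\mathcal T$ such that $\int_Q\Theta(\nabla u(x)+\nabla\psi_k)\,dy\to\int\Theta\,d\nu_x$ for every continuous $\Theta$ with $|\Theta(\lambda)|\le C(1+|\lambda|^p)$.*

## 3 Main results

We use the following assumptions, in which $h\in L^{p'}(D)$ and $h_1\in L^1(D)$.

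$(A_1)$ The functions $a$ and $b$ are Carathéodory, and $|a|+|b|\le h(x)+C(|s|^{p-1}+|\xi|^{p-1})$.

$(A_2)$ The function $b$ does not depend on $\xi$.

$(A_3)$ $a(x,s,\xi)\cdot\xi\ge-h_1(x)-(h(x)+C|s|^{p-1})(|s|+|\xi|)$.

Assumption $(A_1)$ is always in force for the operator (1), and makes it bounded and continuous. Assumption $(A_3)$ holds for monotone fields and for coercive ones.

**Theorem 3.1** *If $(F,f)$ is universally solvable for some $f\in V^*$, then (4) holds for a.e. $x\in D$ and all $s$, $\xi$ and $\psi\in\mathcal T$.*

**Corollary 3.1** *Let $m=1$ or $N=1$, and fix $f\in V^*$.*

*(a) Under $(A_2)$, the following are equivalent: $(F,f)$ is universally solvable; $a(x,s,\cdot)$ is monotone for a.e. $x$ and all $s$; $F$ is pseudo-monotone.*

*(b) Without $(A_2)$, the regularized pairs $(F-\epsilon\Delta_p,f)$ are universally solvable for all $\epsilon>0$ if and only if $a(x,s,\cdot)$ is monotone for a.e. $x$ and all $s$.*

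**Corollary 3.2** *Let $W\ge0$ be Carathéodory and of class $C^1$ in $(s,\xi)$, with $W(\cdot,0,0)\in L^1(D)$. Let $a=W_\xi$ and $b=W_s$ satisfy $(A_1)$, and fix $f\in V^*$. Then $(F,f)$ is universally solvable if and only if $W$ is quasiconvex.*

**Theorem 3.2** *Consider the following statements.*

*(i) $(F+L,f)$ is universally solvable for every $f\in V^*$ and every bounded linear $L:V\to V^*$ of rank at most one.*

*(ii) The field $a$ is quasimonotone.*

*(iii) $F$ is pseudo-monotone.*

*Then (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii). Under $(A_2)$ and $(A_3)$ all three are equivalent.*

We begin with the reduction to the half-line. A *cube partition* $\mathcal Q$ of a ball $B\Subset D$ is a countable family of disjoint open cubes in $B$, parallel to the axes, that covers $B$ up to a null set. Let $a^{\mathcal Q}(x,s,\xi)$ be the mean of $a(\cdot,s,\xi)$ over the cube containing $x$.

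**Lemma 3.1** *For each bounded set $\mathcal U\subset L^p(B;\mathbb R^m\times\mathbb R^{m\times N})$ there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that*
$$\|a(\cdot,U)-a^{\mathcal Q}(\cdot,U')\|_{L^1}\le\omega\big(r+\|U-U'\|_{L^1}\big)$$
*whenever $U,U'\in\mathcal U$ and the cubes of $\mathcal Q$ have sides at most $r$.*

*Proof* Both functions on the left are uniformly bounded in $L^{p'}$, so sets of small measure contribute uniformly little. We may therefore discard the set where $|U|+|U'|>\rho$, with $\rho$ large.

The map $x\mapsto a(x,\cdot)$ is Bochner integrable with values in the continuous functions on the closed ball of radius $\rho$. Its cube averages converge to it in $L^1$ as $r\to0$, uniformly in $\mathcal Q$, by density of continuous maps. Its modulus of continuity in $(s,\xi)$ at scale $\delta$ tends to zero in $L^1(B)$ as $\delta\to0$. Finally, the set where $|U-U'|>\delta$ has measure at most $\|U-U'\|_{L^1}/\delta$. These three facts give the claim. □

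For $R>0$ put
$$K_R=\Big\{v:[0,\infty)\to[0,1]\;:\;v\text{ is 1-Lipschitz},\ \int v\le R\Big\}.$$
Integrals of such functions are taken over $[0,\infty)$. The set $K_R$ is convex, and compact for locally uniform convergence.

Given $g\in C[0,1]$, we call a measurable function $G$ *$(g,\varepsilon)$-admissible for $v$* if there is $\tilde g\in C[0,1]$ with

$$\|\tilde g-g\|_\infty\le\varepsilon,\qquad |G(\tau)-\tilde g(v(\tau))|\le\varepsilon e^{-\tau}\quad\text{for a.e. }\tau\ge0. \tag{6}$$

The function $\tilde g$ may depend on $v$.

**Lemma 3.2** *Let $u_0\in V$ be affine on a ball $B\Subset D$, and let $\psi\in\mathcal T$ be piecewise affine with finitely many pieces. For $u\in V$ set*
$$g_u(t)=\frac1{|B|}\int_B\!\int_Qa\big(x,u(x),\nabla u(x)+t\nabla\psi(y)\big)\cdot\nabla\psi(y)\,dy\,dx,$$
*and let $g=g_{u_0}$. Fix $R,\varepsilon>0$. For every sufficiently small $\theta>0$ there is an affine map $T:K_R\to W_0^{1,p}(B;\mathbb R^m)$, continuous into the weak topology, with the following property. Each $v\in K_R$ has a $(g,\varepsilon)$-admissible function $G_v$ such that*

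$$\langle F(u_0+Tv),Tw-Tv\rangle=\theta|B|\int G_v\,(w-v),\quad\forall w\in K_R. \tag{7}$$

*Proof* Let $\theta\le\min(1,1/R)$. Divide $[0,\infty)$ into consecutive intervals $I_j$ of lengths $\delta_j\le1$, and take $0<r_j\le\min(\delta_j,2^{-j})$. These numbers will be fixed at the end. No constant below depends on them or on $\theta$.

Put $\pi_j=\theta\delta_j$, and let $\nu$ be the law of $\nabla\psi$ on $Q$. Rescale $\psi$ to a subcube of volume $\pi_j$, preserving the values of its gradient, and extend it by zero. This gives $\psi_j\in\mathcal T$ whose gradient has law $\pi_j\nu$ plus mass $1-\pi_j$ at the origin.

We construct cube partitions $\mathcal Q_j$ of $B$ and functions $\varphi_j$ inductively. The cubes of $\mathcal Q_j$ have sides at most $r_j$. For $j>1$, each lies in a cube of $\mathcal Q_{j-1}$, within a region where $\varphi_{j-1}$ is affine. On a cube $x'+lQ$ of $\mathcal Q_j$ set $\varphi_j(x)=l\psi_j((x-x')/l)$. Then $\varphi_j\in W_0^{1,p}(B;\mathbb R^m)$ and $|\varphi_j|\le Cr_j$.

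Regard $B$ as a probability space with expectation $\mathbb E$, and write $\Xi_j=\nabla\varphi_j$. The variable $\Xi_j$ has the same law on every cube of $\mathcal Q_j$, while $\Xi_1,\dots,\Xi_{j-1}$ are constant on these cubes. Hence $\sigma(\mathcal Q_j),\Xi_j,\Xi_{j+1},\dots$ are independent. In particular, $\Xi_j$ is independent of the $\sigma$-algebra generated by $\mathcal Q_j$ and all $\Xi_i$ with $i\ne j$.

Let $t_j$ be the mean of $v$ over $I_j$, and define $Tv=\sum_jt_j\varphi_j$. The function $S=\sum_jt_j\mathbf 1_{\{\Xi_j\ne0\}}$ satisfies
$$\mathbb ES\le\theta R,\qquad \mathbb Ee^S\le\prod_j(1+2\pi_jt_j)\le e^2.$$
The partial sums of $\nabla Tv$ are dominated by $CS$, so the series converges in $V$. Moreover,
$$\|Tv\|^p\le C(\mathbb ES)^{1/2}(\mathbb ES^{2p-1})^{1/2}\le C(\theta R)^{1/2}.$$
Since $\sum r_j<\infty$, the map $T$ is continuous into $L^\infty$, and hence into $V$ with its weak topology.

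Put $u=u_0+Tv$. The map $u\mapsto g_u$ is continuous from $V$ to $C[0,1]$. Thus $\|g_u-g\|_\infty\le\varepsilon$ for all $v$ when $\theta$ is small. Define
$$G_v=\frac{\langle F(u),\varphi_j\rangle}{\pi_j|B|}\quad\text{on }I_j.$$
Then (7) holds, and it remains to prove the second inequality in (6) with $\tilde g=g_u$.

Let $\bar u$ be the average of $u$ on the cubes of $\mathcal Q_j$, and let $X_j=\nabla u-t_j\Xi_j$. Independence gives
$$\mathbb E\big[a^{\mathcal Q_j}(x,\bar u,X_j+t_j\Xi_j)\cdot\Xi_j\big]=\pi_j\,\mathbb E\int a^{\mathcal Q_j}(x,\bar u,X_j+t_j\zeta)\cdot\zeta\,d\nu(\zeta).$$
By Poincaré's inequality, $\|u-\bar u\|_{L^1}\le Cr_j$. Also $\|X_j-\nabla u\|_{L^1}\le C\delta_j$, and $|t_j-v(\tau)|\le\delta_j$ on $I_j$. The term containing $b$ contributes at most $Cr_j$ to $\langle F(u),\varphi_j\rangle$.

All arguments of $a$ and $a^{\mathcal Q_j}$ lie in one fixed bounded subset of $L^p$. Applying Lemma 3.1 to both sides of the last identity, we obtain
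$$|G_v(\tau)-g_u(v(\tau))|\le C\omega(C\delta_j)+C\,\frac{\omega(Cr_j)+r_j}{\theta\delta_j},\qquad\tau\in I_j.$$
Subdivide each interval $[k,k+1]$ so finely that the first term is at most $\varepsilon e^{-k-1}/2$. Then choose $r_j$ so that the second term obeys the same bound. □

The next lemma is the core of the proof of Theorem 3.1. Its functional $\Phi$ contains two switches. The first attracts profiles of small mass to the origin and repels those of maximal mass. The second drives a single bump to the right and several bumps to the left.

**Lemma 3.3** *Let $g\in C[0,1]$ satisfy $g(0)=0$ and $\int_0^1g<0$. There are $R,\varepsilon>0$, a nonempty compact convex set $K\subset K_R$, and a bounded convex lower semicontinuous function $\Phi$ on $K$ with the following property. If $v\in K$ and $G$ is $(g,\varepsilon)$-admissible for $v$, then $v$ does not minimize $w\mapsto\int Gw+\Phi(w)$ over $K$.*

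*Proof* **Step 1: Construction.** The function $t^{-1}\int_0^tg$ is of class $C^1$ on $(0,1]$ and tends to $0$ at $0$. By Sard's theorem it has a regular value $-\lambda_0\in(\int_0^1g,0)$. Then $H_0(t)=\int_0^tg+\lambda_0t$ has positive derivative at $0$ and negative derivative at its first positive zero, which lies in $(0,1)$. Hence there are $0<t_1<t_2<t_3\le1$ and $\eta>0$ such that

$$\begin{gathered}H_0'\ge5\eta\ \text{ on }[0,t_1],\qquad H_0\ge5\eta\ \text{ on }[t_1,t_2],\\ H_0'\le-5\eta\ \text{ on }[t_2,t_3],\qquad H_0(t_3)\le-5\eta.\end{gathered} \tag{8}$$

Choose $0\le j\in C_c^\infty(t_1,t_2)$ with integral one, and put $J(w)=\int j(w(\tau))\,d\tau$. Choose $c>0$ so that $j(t)+ct^2$ is convex. Then choose $\alpha>0$ so that
$$j_-(t)=\alpha(j(t)+ct^2),\qquad j_+(t)=\alpha ct^2$$
satisfy $|j_\pm'|\le\eta$ on $[0,1]$. Set
$$\gamma_0=\min(\alpha/8,\eta/2),\qquad c_0=e^{-3}(t_2^2-t_1^2)/2,\qquad\varepsilon=c_0\gamma_0/2,$$
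$$M=\|H_0'\|_\infty+5\eta,\qquad R=13+2M/\eta.$$
Let $K=\{w\in K_R:w\le t_3\}$, and define
$$A_-(w)=-Mw(0),\qquad A_+(w)=Mw(0)+\eta\int w-2M-12\eta,$$
$$B_-(w)=\int j_-(w)-\gamma_0\int e^{-\tau}w,\qquad B_+(w)=\int j_+(w)+\gamma_0\int e^{-\tau}w+\tfrac52\alpha,$$
$$\Phi(w)=\lambda_0\int w+\max\{A_-(w),A_+(w)\}+\max\{B_-(w),B_+(w)\}.$$
This function is bounded and convex on $K$. It is lower semicontinuous by Fatou's lemma.

**Step 2: Optimality conditions.** Suppose that $v$ is a minimizer for some $G$ admissible for $v$. Write each maximum with an epigraph variable. Apply the Kuhn–Tucker theorem to the resulting constraints and to $\int w\le R$; Slater's condition holds at $w=0$. Differentiating the Lagrangian along segments gives

$$\int\Gamma\,(w-v)+\beta\,(w(0)-v(0))\ge0 \tag{9}$$

for all integrable 1-Lipschitz functions $w:[0,\infty)\to[0,t_3]$. Here
$$\Gamma=H'(v)+\gamma e^{-\tau}+\rho(\tau),\qquad|\rho|\le\varepsilon e^{-\tau},\qquad|\gamma|\le\gamma_0.$$
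The function $H\in C^1[0,1]$ satisfies $H(0)=0$ and $|H'-H_0'-\lambda|\le3\eta$, where $\lambda\ge0$ is the multiplier of the mass constraint.

We have
$$A_+(v)-A_-(v)=2M(v(0)-1)+\eta\Big(\int v-12\Big),$$
$$B_-(v)-B_+(v)=\alpha\big(J(v)-\tfrac52\big)-2\gamma_0\int e^{-\tau}v.$$
Complementary slackness therefore yields:

- $\lambda=0$ if $\int v<R$;
- $\beta=-M$ if $\int v\le11$, and $\beta=M$ if $\int v=R$;
- $\gamma=-\gamma_0$ if $J(v)\ge3$, and $\gamma=\gamma_0$ if $J(v)\le2$.

Moreover, $|\Gamma-\lambda|\le M-\eta$. By (8), $\Gamma\ge\eta$ where $v\le t_1$. If $\lambda=0$, then $\Gamma\le-\eta$ where $v\ge t_2$.

**Step 3: The shape of $v$.** Testing (9) with $w=\min(v,|\cdot-\tau|)$ shows that

$$v(\tau)=0\quad\text{if }\tau\ge1\text{ and }v\le t_1\text{ on }[\tau-1,\tau+1]. \tag{10}$$

Since $v$ tends to zero at infinity, it has compact support. Define $E(\tau)=-\int_\tau^\infty\Gamma v'$. Then $|E-H(v)|\le\eta$, and integration by parts gives

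$$E(\tau)=H(v(\tau))+\gamma e^{-\tau}v(\tau)-\gamma\int_\tau^\infty e^{-s}v(s)\,ds-\int_\tau^\infty\rho v'. \tag{11}$$

We claim that *$E\ge0$ on $[0,\infty)$, and that $E(\tau)=0$ at every $\tau>0$ near which $v$ is not affine with slope $\pm1$.*

For the first assertion, insert a constant piece of length $\sigma$ at $\tau$ and shift the rest of $v$ to the right. The resulting $w$ has $w(0)=v(0)$. As $\sigma\to0$, the quotient $(w-v)/\sigma$ converges boundedly a.e. to $-v'\mathbf 1_{(\tau,\infty)}$. Thus (9) gives $E(\tau)\ge0$.

For the second assertion, note that $\sigma=2\delta-|v(\tau+\delta)-v(\tau-\delta)|>0$ for all small $\delta>0$. Let $w$ equal $v$ on $[0,\tau-\delta]$, equal $v(\cdot+\sigma)$ on $[\tau+\delta-\sigma,\infty)$, and be affine in between. Then $w$ is 1-Lipschitz and $|w-v|\le\sigma$. As $\delta\to0$, we have $(w-v)/\sigma\to v'\mathbf 1_{(\tau,\infty)}$ a.e. Thus $E(\tau)\le0$, and the claim follows.

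By (8), $E\ge\eta$ on $\{t_1\le v\le t_2\}$. So $v$ has constant slope $1$ or $-1$ on each component of this set. Every component that does not contain $0$ is a full crossing of $[t_1,t_2]$ and contributes exactly $1$ to $J(v)$. A component containing $0$ contributes at most $1$. Ascending and descending crossings alternate. If a full ascending crossing begins in $[\tau,\tau+2]$, then

$$\gamma_0\int_\tau^\infty e^{-s}v(s)\,ds\ge\gamma_0c_0e^{-\tau}>\Big|\int_\tau^\infty\rho v'\Big|. \tag{12}$$

**Step 4: $J(v)<3$.** Otherwise $\gamma=-\gamma_0$, and a descending crossing ending at some $\tau'$ is followed by an ascending one beginning at $\tau''$. Between them, $v$ has a local minimum point $\tau\in[\tau''-2,\tau'')$. Indeed, take $\tau=\tau''-1$ and use (10) if $\tau''-\tau'>2$, and take an interior minimizer otherwise.

By Step 3, $E(\tau)=0$. But $H(t)\ge2\eta t\ge\gamma_0t$ on $[0,t_1]$, so (11) and (12) give $E(\tau)>0$, a contradiction.

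**Step 5: $\int v=R$.** Otherwise $\lambda=0$, so $H(t_3)\le-2\eta$. As $E\ge0$, it follows that $v<t_3$ everywhere.

Every interval on which $v>t_2$ has length at most $2$. For a longer interval with midpoint $\tau$, the function $w=\max(v,t_3-|\cdot-\tau|)$ would violate (9). By (10), every interval on which $v<t_1$ carries mass at most $2$. By Step 4, the set $\{t_1\le v\le t_2\}$ has at most three components, and its complement has at most four. Hence $\int v\le11$ and $\beta=-M$.

Now take $w(\tau)=\max(v(\tau),t_3-\tau)$. The difference $w-v$ is supported in $[0,1]$ and lies between $0$ and $t_3-v(0)$. The left side of (9) is therefore at most $-\eta(t_3-v(0))<0$, a contradiction.

**Step 6: Conclusion.** By Step 5, $\beta=M$. Take $w(\tau)=\min(v(\tau),\tau)$. Then $v-w$ is supported in $[0,1]$ and lies between $0$ and $v(0)$. The left side of (9) is at most $-\eta v(0)$, so $v(0)=0$.

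By (10) and $R>2$, the function $v$ reaches $t_1$. Hence $J(v)$ is a positive even integer. By Step 4 it equals $2$, and so $\gamma=\gamma_0$. Let the ascending crossing begin at $\tau''$. Put $\tau=\tau''-1$ if $\tau''\ge2$, and $\tau=0$ otherwise. Then $v(\tau)=0$, and (11) and (12) give $E(\tau)<0$. This contradicts Step 3. □

*Proof of Theorem 3.1* Write $f=-\operatorname{div}f_1$ with $f_1\in L^{p'}$. Replacing $a$ by $a-f_1$ does not affect (4), so we may assume $f=0$.

Suppose that the conclusion fails. By continuity, it suffices to test (4) on a countable family of triples $(s,\xi,\psi)$ with $\psi$ piecewise affine. Hence (4) fails for one such triple on a set of $x$ of positive measure. Choose two points $x_1,x_2$ of this set that are Lebesgue points of $x\mapsto a(x,\cdot)$, viewed as a map into the continuous functions on a large closed ball.

Take $u_0\in C_c^\infty(D;\mathbb R^m)$ equal to $s+\xi(x-x_i)$ near $x_i$. For sufficiently small disjoint balls $B$ and $B'$ about $x_1$ and $x_2$, the corresponding functions $g$ of Lemma 3.2 vanish at $0$ and have negative integral.

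We first use $B'$. Its function $g$ is nonzero at some $t^*\in(0,1]$. Apply Lemma 3.2 on $B'$ with $R=1$, $\varepsilon=|g(t^*)|/4$ and $v(\tau)=(t^*-\tau)^+$. Then $G_v$ has a strict constant sign near $\tau=0$. So (7) is nonzero for $w=\min(v,t^*-\delta)$ with $\delta$ small. After changing $u_0$ inside $B'$, we thus have $\chi\in W_0^{1,p}(B';\mathbb R^m)$ with $\langle F(u_0),\chi\rangle=1$.

Now let $g$ be the function belonging to $B$. Take $R,\varepsilon,K,\Phi$ from Lemma 3.3, and take $T$ from Lemma 3.2 with tolerance $\varepsilon/4$. Define
$$\Omega=\big\{u_0+Tv+\theta|B|\,y\chi\;:\;v\in K,\ \Phi(v)\le y\le\sup\nolimits_K\Phi\big\}.$$
This is the image of a compact convex set under an affine map that is continuous into the weak topology. Hence $\Omega$ is nonempty, convex and weakly compact.

Suppose that $u=u_0+Tv+\theta|B|y\chi$ solves (2). Since $B$ and $B'$ are disjoint,
$$\kappa:=\langle F(u),\chi\rangle=\langle F(u_0+\theta|B|y\chi),\chi\rangle.$$
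This number tends to $1$ as $\theta\to0$, uniformly in $y$. So if $\theta$ was chosen small, then $\kappa>0$ and $G_v/\kappa$ is $(g,\varepsilon)$-admissible for $v$. By (2), (7) and $y\ge\Phi(v)$,
$$\int G_v(w-v)+\kappa\big(\Phi(w)-\Phi(v)\big)\ge0,\quad\forall w\in K.$$
This contradicts Lemma 3.3. □

For Theorem 3.2 we only know that $g(1)<0$, and the primitive of $g$ may be nonnegative. We then use bumps of a prescribed shape and let the rank-one operator act as the switch.

**Lemma 3.4** *Let $g\in C[0,1]$ satisfy $g(0)=0>g(1)$. There are $R,\varepsilon>0$, a nonempty compact convex set $K\subset K_R$, a continuous affine function $Y$ on $K$, and an affine function $d$ on $\mathbb R$ with the following property. No $v\in K$ minimizes*

$$w\mapsto\int Gw+\alpha\int w^2+\gamma Y(w) \tag{13}$$

*over $K$ if $G$ is $(g,\varepsilon)$-admissible for $v$, $0\le\alpha\le\varepsilon$, and $|\gamma-d(\int v^2)|\le\varepsilon$.*

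*Proof* **Step 1: The bump.** We construct a smooth compactly supported $Z:\mathbb R\to[0,1]$ such that
$$k(\tau)=\int_{\mathbb R}g(Z(s))Z(s-\tau)\,ds$$
has a strict global minimum at $0$, with $k''(0)>0$.

Let $t'$ be the largest zero of $g$. On $(t',1)$ the function $g$ is negative and is not nondecreasing. Hence there is $z(s)=c+r\cos s$, with $r>0$ and values in $(t',1)$, such that $\int_0^{2\pi}g(z(s))\cos s\,ds<0$. Otherwise, mollifying $g$, dividing by $r$ and letting $r\to0$ would show that $g$ is nondecreasing there.

Put $Z=\chi z$, where the cutoff $0\le\chi\le1$ equals $1$ on $[0,2\pi n]$ and vanishes outside $(-\delta,2\pi n+\delta)$. Here $\delta\le1/2$, and the bounds on the derivatives of $\chi$ depend only on $\delta$. Then
$$k(\tau)=-n(c_1+c_2\cos\tau)+k_1(\tau)+k_2(\tau),\qquad k_1(\tau)=\int_0^{2\pi n}|g(z(s))|\,\big((1-\chi)z\big)(s-\tau)\,ds,$$
where $c_1,c_2>0$ and $k_2$ is the contribution of the two end intervals.

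We have $|k_2|\le2\delta\|g\|_\infty$ and $k_1(0)=0$. Also $k_1\ge c_3>0$ for $|\tau|\ge1$, with $c_3$ independent of $n$ and $\delta$. Fix $\delta$ with $4\delta\|g\|_\infty<c_3$. Then $k(\tau)>k(0)$ for $|\tau|\ge1$. On $[-1,1]$ the functions $k_1''$ and $k_2''$ are bounded independently of $n$, so $k''>0$ there for large $n$. Since $k'(0)=-\int g(Z)Z'=0$, the construction is complete.

After a translation and a dilation, $Z$ is supported in $(0,\ell)$ with $\ell\ge1$, and $|Z'|\le1$. Choose $\kappa>0$ and $r_0\in(0,1]$ such that
$$k''\ge4\kappa\ \text{ on }[-r_0,r_0],\qquad k\ge k(0)+5\kappa\ \text{ elsewhere}.$$
As $k(\tau)=0$ for $|\tau|\ge\ell$, we have $k(0)\le-5\kappa$. Put $\varrho=\kappa e^{-2\ell}$.

**Step 2: The data.** Let $K$ consist of the functions $v=Z*\mu$, where $\mu\ge0$ is a measure on $[0,\infty)$ of mass at most one. It is a compact convex subset of $K_R$ with $R=\int Z$. Put $Y(v)=\int e^{-\tau}d\mu$, which is a fixed multiple of $\int e^{-s}v(s)\,ds$.

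If $v$ minimizes (13), then $\mu$ minimizes the integral of
$$P(\tau)=P_0(\tau)+\gamma e^{-\tau},\qquad P_0(\tau)=\int(G+2\alpha v)(s)\,Z(s-\tau)\,ds.$$
Thus $\mu$ is carried by the minimum points of $P$ on $[0,\infty)$, and it has mass one if $\inf P<0$.

Suppose that $\tau^*$ is the only point of $\operatorname{supp}\mu$ in $(\tau^*-\ell,\tau^*+\ell)$. Then $v$ is a multiple of $Z(\cdot-\tau^*)$ on the support of the latter. So $\tilde g(v)+2\alpha v$ contributes nothing to $P_0'(\tau^*)$, and (6) gives

$$|P_0'(\tau^*)|\le\varepsilon e^{-\tau^*}. \tag{14}$$

Next suppose that, for some $\tau_0\ge0$,

$$\mu\big((\tau_0-\sigma,\tau_0+\sigma)\big)\ge1-\sigma. \tag{15}$$

Then $|v-Z(\cdot-\tau_0)|\le3\sigma$. We can therefore fix positive $\sigma<r_0$ and $\varepsilon\le\min(1,\varrho/8)$ so that $|k'|\le\varrho/8$ on $[-\sigma,\sigma]$, and so that (15) implies

$$|P_0^{(i)}(\tau)-k^{(i)}(\tau-\tau_0)|\le\varrho/8,\qquad\tau\ge0,\quad i=0,1,2. \tag{16}$$

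We have $\int v^2=\iint A(\tau-\tau')\,d\mu\,d\mu$, where $A$ is the autocorrelation of $Z$. Its maximum is $S^*=A(0)$, and $\sup_{|\tau|\ge\sigma}A<S^*$. Hence there is $S_1<S^*$ such that $\int v^2\ge S_1$ implies (15) for some $\tau_0$.

Let $C_0$ bound $|P_0|$ and $|P_0'|$ for all admissible data. Define $d$ by $d(S^*)=\varrho/2$ and $d(S_1)=-5C_0-\varrho$. Then $\gamma\le\varrho$ in all cases.

**Step 3: A minimizing $\mu$ is a unit point mass.** If $\int v^2<S_1$, then $\gamma\le-5C_0$. So $P(0)<0$, and
$$P(\tau)-P(0)\ge5C_0(1-e^{-\tau})-2C_0\min(\tau,1)>0\quad\text{for }\tau>0.$$
Hence $\mu$ is the unit mass at $0$. Otherwise (15) and (16) hold, and there are two cases.

Suppose that $\gamma e^{-\tau_0}<-\varrho$. Then $P'\ge-\varrho/4+\varrho/e>0$ on $[\tau_0-\sigma,\tau_0+r_0]\cap[0,\infty)$. By (15), $P$ has a minimum point within distance less than $\sigma$ of $\tau_0$, and this point must be $0$. For $\tau>\tau_0+r_0$ we have $P_0(\tau)>P_0(\tau_0)$, and so $P(\tau)>P(\tau_0)$. As $P(\tau_0)<0$, the measure $\mu$ is again the unit mass at $0$.

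Suppose that $|\gamma|e^{-\tau_0}\le\varrho$. On $I=[\tau_0-2\ell,\infty)\cap[0,\infty)$, the function $P-k(\cdot-\tau_0)$ and its first two derivatives are bounded by $2\kappa$. So $P$ is strictly convex within distance $r_0$ of $\tau_0$, exceeds $P(\tau_0)$ on the rest of $I$, and satisfies $P(\tau_0)\le-3\kappa$. Thus $\mu$ has mass one and exactly one support point $\tau^*$ in $I$, with $|\tau^*-\tau_0|<\sigma$.

A further support point $\tau<\tau_0-2\ell$ would satisfy $P(\tau)\le-3\kappa$ and $P_0(\tau)\ge-\kappa$. This forces $\gamma\le-2\kappa$. Then $\tau^*>0$, and (14) gives $P'(\tau^*)>0$, which is impossible at an interior minimum.

**Step 4: Conclusion.** By Step 3, $\mu$ is the unit mass at some $\tau^*\ge0$. Then $\int v^2=S^*$, so $\gamma\ge\varrho/2-\varepsilon>\varepsilon$. By (14), $P'(\tau^*)<0$. Thus $\tau^*$ is not a minimum point of $P$, a contradiction. □

*Proof of Theorem 3.2* (iii) $\Rightarrow$ (i). The operator $L$ maps weakly convergent sequences to strongly convergent ones. So $F+L$ is pseudo-monotone, and Theorem 2.1 applies.

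(i) $\Rightarrow$ (ii). Suppose that $a$ is not quasimonotone. As in the proof of Theorem 3.1, we find $u_0$, $B$ and $\psi$ for which $g(0)=0>g(1)$. Take the data of Lemma 3.4, and then $\theta$ and $T$ from Lemma 3.2.

Choose $\chi_1,\chi_2\in C_c^\infty(D\setminus\overline B;\mathbb R^m)$, orthonormal in $L^2$, and put $l_i(u)=\int_Du\cdot\chi_i$. For $\sigma>0$ define the weakly compact convex set
$$\Omega=\Big\{u_0+Tv+\sigma Y(v)\chi_1+\sigma y\chi_2\;:\;v\in K,\ \int v^2\le y\le R\Big\}.$$
Define $f\in V^*$ and a linear operator $L$ of rank one by
$$Lu-f=\frac{\theta|B|}{\sigma}\Big[d\Big(\frac{l_2(u-u_0)}{\sigma}\Big)\,l_1+\frac\varepsilon2\,l_2\Big].$$

Suppose that $u\in\Omega$, with parameters $(v,y)$, solves the inequality for $(F+L,f)$. By (7), all parameters $(w,y')$ of points of $\Omega$ satisfy
$$\int G_v(w-v)+\big(d(y)+e_1\big)\big(Y(w)-Y(v)\big)+\Big(\frac\varepsilon2+e_2\Big)(y'-y)\ge0,$$
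where $e_i=\sigma\langle F(u),\chi_i\rangle/(\theta|B|)$. If $\sigma$ was chosen small, then $|e_i|\le\varepsilon/4$. Taking $w=v$ shows that $y=\int v^2$. Taking $y'=\int w^2$ then contradicts Lemma 3.4.

(ii) $\Rightarrow$ (iii) under $(A_2)$ and $(A_3)$. Arguments of this kind are known under strict forms of (5), see [9,15,19]. A laminate removes the need for strictness.

Let $u_n\rightharpoonup u$ with $\limsup\langle F(u_n),u_n-u\rangle\le0$. Apply Theorem 2.3 to an arbitrary subsequence. Write $\xi=\nabla u(x)$ and $a_x=a(x,u(x),\cdot)$, and put
$$\bar a(x)=\int a_x\,d\nu_x,\qquad q(x)=\int a_x(\lambda)\cdot(\lambda-\xi)\,d\nu_x(\lambda).$$
By (5) and Theorem 2.3(b), $q\ge0$.

Since $u_n\to u$ in $L^p$, we have $b(x,u_n)\to b(x,u)$ in $L^{p'}$. By $(A_1)$ and $(A_3)$, the negative parts of $a(x,u_n,\nabla u_n)\cdot(\nabla u_n-\nabla u)$ are equi-integrable. Theorem 2.3(a) now gives $q=0$ a.e. and $\langle F(u_n),u_n-u\rangle\to0$. It also gives $a(x,u_n,\nabla u_n)\rightharpoonup\bar a$ in $L^{p'}$.

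Let $\zeta$ have rank one. Take a laminate with mean $\xi+\zeta/2$ and values $\xi$ and $\xi+\zeta$. Fill the region where its gradient is $\xi$ with rescaled copies of the maps $\psi_k$ of Theorem 2.3(b). Passing to the limit in (5) yields
$$2q(x)+\big(a_x(\xi+\zeta)-\bar a(x)\big)\cdot\zeta\ge0.$$
Use $q(x)=0$, replace $\zeta$ by $\pm t\zeta$, divide by $t$ and let $t\downarrow0$. Since rank-one matrices span $\mathbb R^{m\times N}$, we obtain $\bar a(x)=a_x(\xi)$. Hence $F(u_n)\rightharpoonup F(u)$ and $\langle F(u_n),u_n-z\rangle\to\langle F(u),u-z\rangle$ for all $z\in V$. As the subsequence was arbitrary, $(C_2)$ follows. □

*Proof of Corollary 3.1* Every nonzero matrix $\zeta$ now has rank one. Put $P(t)=\int_0^ta(x,s,\xi+r\zeta)\cdot\zeta\,dr$. Applied to laminates, (4) gives
$$\mu P(1-\mu)+(1-\mu)P(-\mu)\ge P(0).$$
Since $\xi$, $\zeta$ and $\mu$ are arbitrary, all such functions $P$ are convex. Thus (4) implies that $a(x,s,\cdot)$ is monotone. A monotone field satisfies (5) and $(A_3)$, so (a) follows from Theorems 3.1 and 3.2.

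In (b), universal solvability makes $a+\epsilon|\xi|^{p-2}\xi$ monotone, and we let $\epsilon=1/n\to0$. Conversely, let $a$ be monotone and $u_n\rightharpoonup u$. Comparison with $a(x,u_n,\nabla u)$ gives $\liminf\langle F(u_n),u_n-u\rangle\ge0$. The hypothesis of $(C_2)$ for $F-\epsilon\Delta_p$ therefore implies $\limsup\langle-\Delta_pu_n,u_n-u\rangle\le0$, and hence $u_n\to u$ in $V$. Being continuous, $F-\epsilon\Delta_p$ is thus pseudo-monotone, and Theorem 2.1 applies. □

*Proof of Corollary 3.2* The left side of (4) equals $\int_QW(x,s,\xi+\nabla\psi)\,dy-W(x,s,\xi)$, so Theorem 3.1 gives necessity. If $W$ is quasiconvex, Theorem 2.2 provides a minimizer of $\int_DW(x,u,\nabla u)\,dx-\langle f,u\rangle$ on $\Omega$. This minimizer solves (2). □

We finally prove the converse of the convergence result of [6]. No differential structure is needed here.

**Proposition 3.1** *Let $\mathcal H$ be a real Hilbert space of dimension at least two, and let $F:\mathcal H\rightrightarrows\mathcal H$ be bounded and satisfy $(C_1)$. Suppose that the following holds for every $f\in\mathcal H$ and every Mosco convergent sequence $\Omega_n\to\Omega$ of nonempty bounded closed convex sets. If $x_n$ solves (3) with $\epsilon_n=\beta_n=1/n$ and $x_n\rightharpoonup x$, then some $w\in F(x)$ satisfies $\langle w-f,z-x\rangle\ge0$ for all $z\in\Omega$. Then $F$ is pseudo-monotone.*

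*Proof* Let $x_n$, $w_n$ and $x$ be as in $(C_2)$, and let $z\ne x$. Pass to a subsequence, and relabel it, so that $\langle w_n,x_n-z\rangle$ tends to its lower limit $l$ and $w_n\rightharpoonup\bar w$. Choose $f\ne\bar w$ with $\langle f,x-z\rangle=l$. Put
$$g_n=w_n+x_n/n-f,\qquad p_n=x_n+g_n/n.$$
Then
$$\liminf\|g_n\|>0,\qquad\liminf\langle g_n,x-p_n\rangle\ge0,\qquad\langle g_n,z-p_n\rangle\to0.$$
Hence the projections $x_n'$ and $z_n'$ of $x$ and $z$ onto the half-space $\{y:\langle g_n,y-p_n\rangle\ge0\}$ converge strongly to $x$ and $z$. Since $p_n\rightharpoonup x$, the sets $\Omega_n=\operatorname{conv}\{p_n,x_n',z_n'\}$ converge to the segment $[x,z]$ in Mosco's sense.

Moreover, $P_{\Omega_n}(x_n)=p_n$, so $x_n$ solves (3). The hypothesis gives $w\in F(x)$ with $\langle w,x-z\rangle\le l$. This is $(C_2)$ for $z\ne x$. The case $z=x$ follows by letting $z\to x$, because $F$ is bounded. □

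**Example 3.1** For systems, the rank-one perturbations in Theorem 3.2 cannot be omitted. Let $N=m=p=2$ and $W(\xi)=(1+(\det\xi)^2)^{1/2}$. This integrand is polyconvex, hence quasiconvex, and $a=W_\xi$, $b=0$ satisfy $(A_1)$–$(A_3)$. By Corollary 3.2, $(F,f)$ is universally solvable for every $f$.

Let $y\mapsto y+\psi(y)$ be a smooth nontrivial twist about the centre of $Q$, with $\psi$ compactly supported. It preserves area, so
$$\det(I+t\nabla\psi)=1+t(1-t)\operatorname{div}\psi,$$
and $\operatorname{div}\psi\not\equiv0$. By Jensen's inequality, $\int_QW(I+t\nabla\psi)\,dy$ is larger at $t=1/2$ than at $t=1$. Its derivative is thus negative at some $t>0$, and (5) fails for $t\psi$.

By Theorem 3.2, $F$ is not pseudo-monotone, and some rank-one perturbation of it has a variational inequality without a solution. By Proposition 3.1, for some data the scheme (3) has solutions converging weakly to a point that does not solve (2).

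**Remark 3.1** The sets $\Omega$ constructed above are nonlocal. We make no claim of nonexistence for obstacle problems or for unconstrained equations. For systems that are not of Euler–Lagrange type, we do not know whether (4) is sufficient for universal solvability.
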